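# Additive Corrections Attain the Exact Minimax Regret Constant in Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that shows $m$ of $d$ items per round, and observes feedback on those items only, faces a semi-bandit problem. Over $T$ rounds its worst-case regret has order $\sqrt{mdT}$. The leading constant has remained unknown.

We determine it for long lists drawn from much larger catalogues. Against arbitrary reward sequences fixed in advance, the minimax regret is $(1+o(1))\sqrt{mdT/2}$ whenever $m$, $d/m$ and $mT/d$ tend to infinity, at any relative rates. The main step shows that the data-dependent normaliser of the policy behaves like a fixed additive baseline. An additive correction to the importance-weighted estimates can then cancel the usual variance term in the regret. A matching lower bound holds for every policy.

## 1 Introduction & Motivation

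Selecting $m$ items and observing a reward for each is a basic model of online recommendation and ranking [11, 14, 19]. With full feedback and $m=1$, the minimax regret is known to be asymptotic to $\sqrt{(T\ln d)/2}$ [4]. Sharp constants under partial feedback are much rarer. One example is the symmetric two-armed Bernoulli bandit, where no exploration is needed [12].

For semi-bandits, Audibert et al. [1] prove a regret bound of $\sqrt{8mdT}$. Lower bounds match its order for $m\le d/2$, with a much smaller constant [14]. For $m=1$, Lattimore and Szepesvári [15] reduce $\sqrt8$ to $\sqrt2$. Zimmert and Lattimore [20] obtain that improvement constructively, by adding a baseline to the Inverse Propensity Scoring (IPS) estimator. To our knowledge, the correct constant has not been identified for semi-bandits with many items.

Our analysis has a parallel in off-policy evaluation. Jeunen and Gupta [9] decompose self-normalised IPS into an estimator with a *fixed additive baseline* and a negligible remainder. They then improve the leading constant by choosing a better additive term.

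Online policies normalise too, as their inclusion probabilities must sum to $m$. Their normaliser is a baseline that is shared by all items and depends on everything observed so far. We show that it can also be exchanged for a fixed baseline at negligible cost. Our contributions are:

1. A policy with regret at most $(1+o(1))\sqrt{mdT/2}$ as $m$ and $mT/d$ grow, a factor of four below the bound of [1].
2. A proof that, on average over many items, a shared data-dependent baseline is as harmless as a fixed one.
3. A lower bound with the same constant as $d/m$ also grows, which settles the minimax regret in this regime.

## 2 Semi-Bandits, Background & Notation

An *oblivious* adversary fixes rewards $r_{t,i}\in[0,1]$ for rounds $t\le T$ and items $i\le d$. In round $t$, the policy picks a set $A_t$ of $m<d$ items and observes $r_{t,i}$ for $i\in A_t$. The minimax regret is

$$
R^\star=\inf_{\text{policy}}\ \sup_r\ \max_{|A|=m}\ \mathbb E\sum_{t=1}^T\Big(\sum_{i\in A}r_{t,i}-\sum_{i\in A_t}r_{t,i}\Big).
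$$

Our policy rounds each observed reward to an independent sign $g_{t,i}\in\{-1,1\}$ with mean $2r_{t,i}-1$. If item $i$ is included with probability $p_{t,i}$, the $\beta$-IPS estimate [7, 9] is

$$
\hat g_{t,i}(\beta)=\beta+\frac{\mathbf 1\{i\in A_t\}}{p_{t,i}}\,(g_{t,i}-\beta).
$$

It is unbiased for any baseline $\beta$ chosen before $A_t$. Set

$$
\rho=m/d,\qquad \eta=\sqrt{\rho/T},\qquad h=\eta/\rho=(mT/d)^{-1/2},\qquad\theta=\sqrt2 .
$$

The policy has parameters $L\ge1$ and $Y\ge20$. Let $\psi(y)=Lye^{-1/y}$ for $y>0$, and $\psi(y)=0$ otherwise. This function is smooth, with $0\le\psi'\le L$ and $\psi(y)\ge L(y-1)$. Define

$$
\alpha=\psi^2,\qquad a=\rho+\alpha,\qquad b=\tfrac12(\theta\alpha-\alpha').
$$

Completing the square gives $b\ge-L^2/(2\theta)$.

**The Baseline-Corrected Leader (BCL).** Draw independent scores $x_{0,i}$ with density $\theta e^{\theta z}$ on $z\le0$. In round $t$:

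1. *Normalise.* Find $\nu_t$ such that $\sum_ip_{t,i}=m$, where $y_{t,i}=\nu_t-x_{t-1,i}$ and $p_{t,i}=\rho/a(y_{t,i})$. It exists because the sum decreases continuously from $d$ to $0$.
2. *Sample.* Draw $A_t$ by dependent rounding [18]. This gives $|A_t|=m$, marginals $p_{t,i}$, and inclusion indicators with non-positive pairwise covariances.
3. *Update.* Set
$$
x_{t,i}-x_{t-1,i}=\begin{cases}\eta\,\hat g_{t,i}(0)+b(y_{t,i})/T,&y_{t,i}\le Y,\\[2pt] \eta\,\hat g_{t,i}(1),&y_{t,i}>Y.\end{cases}
$$
In the first round with $y_{t,i}>Y$, item $i$ also receives a one-off bonus of $Y/2$.

Several ingredients have precedents. Exponential perturbations are due to Kalai and Vempala [10], and the switch of baseline at small propensities follows [20]. The positive term of $b$ resembles the Exp3.P bonus [2], and its negative term resembles the second-order correction of Prod [5]. Together they form the drift of a Langevin diffusion with position-dependent noise [16].

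We use two standard results.

**Sudakov's inequality** [3, Thm. 13.4]. If $v_1,\dots,v_n$ have pairwise Euclidean distances at least $\ell$, and $G$ is a standard Gaussian vector, then $\mathbb E\max_k\langle G,v_k\rangle\ge c\,\ell\sqrt{\ln n}$ for a universal $c>0$.

**The backward equation** [13, §§2.8–2.9]. Let $\sigma(s,z)$ and $\mu(s,z)$ be piecewise constant in $s\in[0,1]$. Suppose that $\sigma$, $\mu$ and $f(z)$ are bounded, as are their $z$-derivatives of each order. For $d\zeta=\mu\,ds+\sigma\,dB$, put $u(s,z)=\mathbb E[f(\zeta_1)\mid\zeta_s=z]$. Then, for $s_1\le s_2$,

$$
u(s_1,z)-u(s_2,z)=\int_{s_1}^{s_2}\big(\mu u'+\tfrac12\sigma^2u''\big)(s,z)\,ds .
$$

Each $z$-derivative of $u$ is bounded in terms of the assumed bounds alone, regardless of the number of pieces.

## 3 Theoretical Contributions

### 3.1 BCL attains regret $\sqrt{mdT/2}$

**Theorem 1 (Upper bound).** *For every $\varepsilon\in(0,1)$ there are $L$, $Y$ and $n_0$ such that, whenever $m\ge n_0$ and $mT/d\ge n_0$, the regret of BCL on every reward table is at most*

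$$
\big(1/\sqrt2+4\varepsilon\big)\sqrt{mdT}.
$$

*Proof.* Choose $L\ge1$ with $\int_\varepsilon^\infty\psi^{-2}\le\varepsilon$. Then choose $\Lambda>0$ with $5e^{L^2/2-\theta\Lambda/2}\le\varepsilon$, and put $Y=\max\{20,\,2\Lambda+L^2\}$. Constants $C$ depend only on $\varepsilon$, and we take $h\le n_0^{-1/2}$ sufficiently small.

Fix a comparator $A$. We may draw the whole table of signs $g$ in advance, and expected regret on $g$ is twice that on $r$. We condition on $g$ from now on. Write $\mathbb E_t$ for expectation given the initial scores and the first $t-1$ rounds.

**Step 1: A potential.** Let $W(y)=\int_y^\infty 1/a$ and

$$
\Phi(x)=\min_\nu\Big\{m\nu+\rho\sum_{i=1}^dW(\nu-x_i)\Big\}.
$$

The objective is convex in $\nu$, and for $x=x_{t-1}$ its derivative vanishes at $\nu_t$. Hence, with $\Delta_{t,i}=x_{t,i}-x_{t-1,i}$,

$$
\Phi(x_t)-\Phi(x_{t-1})\le\rho\sum_i\big[W(y_{t,i}-\Delta_{t,i})-W(y_{t,i})\big].\tag{1}
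$$

As $\rho W(y)\ge\max\{-y,0\}$, we have $\Phi(x)\ge\sum_{i\in A}x_i$. Taking $\nu=\varepsilon$ and using $W(\varepsilon)\le\varepsilon$ gives $\Phi(x_0)\le2m\varepsilon$.

**Step 2: The correction cancels the variance.** Drop the indices and set the one-off bonus aside. We claim that

$$
\mathbb E_tW(y-\Delta)-W(y)\le\frac{\eta g}{a}+\frac{\theta/2+Ch}{T},\qquad a=a(y).\tag{2}
$$

We use $0\le W''=\alpha'/a^2\le2La^{-3/2}$ and $|W'''|\le C/a^2$. The latter holds because $\alpha''$ is bounded and $(\alpha')^2\le4L^2a$.

Suppose that $y\le Y$. Then $\rho\le a\le C$ and $|b|\le C\sqrt a$. Moreover, $|\eta\hat g|\le ha$ and $\mathbb E_t(\eta\hat g)^2=a/T$. In particular, $|\Delta|\le Ch\sqrt a$. Since $\sqrt a$ is $L$-Lipschitz, $a$ changes by at most a factor of two between $y$ and $y-\Delta$. Using $\eta/a\le h$ and $1/(T\sqrt a)\le h$, we find

$$
W''(y)\,\Big|\mathbb E_t\Delta^2-\frac aT\Big|=W''(y)\,\Big|\frac{2\eta gb}{T}+\frac{b^2}{T^2}\Big|\le\frac{Ch}T,
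\qquad
\frac{\mathbb E_t|\Delta|^3}{a^2}\le\frac{Ch}T .
$$

By Taylor's theorem, the left side of (2) is therefore within $Ch/T$ of

$$
\frac{\eta g}{a}+\frac{\theta\alpha-\alpha'}{2aT}+\frac{\alpha'}{2aT}
=\frac{\eta g}a+\frac{\theta\alpha}{2aT}.
$$

As $\alpha\le a$, this gives (2).

Suppose instead that $y>Y$. The baseline $\beta=1$ ensures that $\Delta\le\eta\le1$ and $\mathbb E_t\Delta^2\le4a/T\le8L^2y^2/T$. On $[y-1,\infty)$ we have $W''\le2L^{-2}(y-2)^{-3}$. The second-order Taylor remainder is thus at most $8y^2/((y-2)^3T)$, which is below $\theta/(2T)$ for $y\ge20$. This proves (2).

The one-off bonus raises $W$ by at most $W(Y/2-1)\le\varepsilon$ per item. Define the *score error*

$$
Z_{t,i}=x_{t,i}-X_{t,i},\qquad X_{t,i}=\eta\sum_{s\le t}g_{s,i}.
$$

Summing (1) and (2), with $\rho/a=p$ and $\rho d=m$, yields

$$
\eta\,\mathbb E\sum_t\Big(\sum_{i\in A}g_{t,i}-\sum_{i\in A_t}g_{t,i}\Big)\le m\Big(\frac\theta2+3\varepsilon+Ch\Big)-\sum_{i\in A}\mathbb EZ_{T,i}.\tag{3}
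$$

**Step 3: Truncating the score error.** Let $S_i$ be the number of rounds before $y_{t,i}$ first exceeds $Y$, with $S_i=T$ if it never does. The event $\{t\le S_i\}$ is known before round $t$. On this event,

$$
Z_{t,i}-Z_{t-1,i}=\xi_{t,i}+\frac{b(y_{t,i})}T,\qquad
\mathbb E_t\xi_{t,i}=0,\quad\mathbb E_t\xi_{t,i}^2=\frac{\alpha(y_{t,i})}T,\quad|\xi_{t,i}|\le Ch,\tag{4}
$$

where $\xi_{t,i}=\eta(\hat g_{t,i}(0)-g_{t,i})$. We omit $i$ for the rest of this step. Since

$$
\tfrac18\theta^2\alpha-\tfrac12\theta b=-\tfrac18\theta^2\psi^2+\tfrac12\theta\psi\psi'\le\tfrac12L^2,
$$

equation (4) gives $\mathbb E_te^{-\theta(Z_t-Z_{t-1})/2}\le e^{(L^2/2+Ch)/T}$ for $t\le S$. Also, $\mathbb Ee^{-\theta Z_0/2}=2$. Hence $\mathbb Ee^{-\theta Z_S/2}\le3e^{L^2/2}$ for small $h$. The inequality $v_+\le(2/\theta)e^{\theta v/2}$ and the choice of $\Lambda$ now give

$$
\mathbb E(-Z_S-\Lambda)_+\le\varepsilon .
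$$

If $S<T$, the item collects the bonus $Y/2$. Its later estimates are unbiased, and its later corrections total at least $-L^2/(2\theta)$. Consequently, $\mathbb E(Z_T-Z_S)\ge\Lambda\,\mathbb P(S<T)$.

Let $f$ be the convolution of $z\mapsto\min\{0,\max\{z+\varepsilon,-\Lambda\}\}$ with a smooth probability density supported on $[-\varepsilon,\varepsilon]$. Then

$$
\min\{z,0\}\le f(z)\le0,\qquad f(z)\le z+2\varepsilon+(-z-\Lambda)_+ .
$$

Use the last inequality on $\{S=T\}$, and $Z_S+\Lambda\ge-(-Z_S-\Lambda)_+$ on $\{S<T\}$. We obtain

$$
\mathbb EZ_T\ge\mathbb E\big[Z_S+\Lambda\mathbf 1\{S<T\}\big]\ge\mathbb E\big[f(Z_T)\mathbf 1\{S=T\}\big]-3\varepsilon.\tag{5}
$$

**Step 4: Combining the bounds.** Proposition 2 below, together with (5), gives $\sum_{i\in A}\mathbb EZ_{T,i}\ge-m(1/\theta+4\varepsilon)$. Once $Ch\le\varepsilon$, the right side of (3) is at most

$$
m(\theta/2+1/\theta+8\varepsilon)=m(\sqrt2+8\varepsilon).
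$$

Divide by $2\eta$, and note that $m/\eta=\sqrt{mdT}$. ∎

### 3.2 The normaliser behaves like a fixed baseline

The correction $b$ is sometimes negative. A normaliser that reacts to the score errors might therefore hold items in the region where their scores are pushed down. We show that one shared baseline cannot do this to many items at once.

**Proposition 2 (Negligible cost of normalisation).** *Fix $L$, $Y$ and $\varepsilon>0$. Let $f$ be bounded and smooth, with bounded derivatives of each order, and satisfy $\min\{z,0\}\le f(z)\le0$. There is $n_0$ such that, if $m\ge n_0$ and $mT/d\ge n_0$, then for every sign table and every set $A$ of $m$ items,*

$$
\frac1m\sum_{i\in A}\mathbb E\big[f(Z_{T,i})\mathbf 1\{S_i=T\}\big]\ge-\frac1\theta-\varepsilon .
$$

*Proof.* Here $C$ depends only on $L$, $Y$ and $f$. Fix a smooth, compactly supported $\bar\psi$ that equals $\psi$ on $(-\infty,Y]$. Put $\bar\alpha=\bar\psi^2$ and $\bar b=(\theta\bar\alpha-\bar\alpha')/2$. Then (4) also holds with $\bar\alpha$ and $\bar b$.

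**Step 1: Fixed baselines.** For a sequence $\gamma\in\mathbb R^T$, define

$$
\mathcal L^\gamma_{t,i}u(z)=\bar b(\gamma_t-X_{t-1,i}-z)\,u'(z)+\tfrac12\bar\alpha(\gamma_t-X_{t-1,i}-z)\,u''(z).
$$

The form of $b$ implies

$$
e^{\theta z}\mathcal L^\gamma_{t,i}u(z)=\frac12\frac{d}{dz}\Big[e^{\theta z}\,\bar\alpha(\gamma_t-X_{t-1,i}-z)\,u'(z)\Big].\tag{6}
$$

Solve the backward equation with terminal value $f$, using the generator $\mathcal L^\gamma_{t,i}$ on $((t-1)/T,t/T]$. Denote the solution at time $t/T$ by $u^\gamma_{t,i}$. For fixed $\gamma$ these functions are deterministic, *because the reward table is fixed in advance*.

We have $u^\gamma_{T,i}=f$ and $u^\gamma_{t,i}\le0$. The functions and their first four derivatives are bounded by $C$, uniformly in $\gamma$, $t$ and $i$. By the backward equation, their first two derivatives are $C$-Lipschitz in the time variable $s=t/T$. Therefore

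$$
\big\|u^\gamma_{t,i}-u^\gamma_{t-1,i}+T^{-1}\mathcal L^\gamma_{t,i}u^\gamma_{t,i}\big\|_\infty\le C/T^2.\tag{7}
$$

The right side of (6) integrates to zero, as $\bar\alpha$ has compact support. So $\int u^\gamma_{t,i}(z)e^{\theta z}dz$ does not depend on $t$. Since $u^\gamma_{0,i}\le0$,

$$
\mathbb Eu^\gamma_{0,i}(Z_{0,i})\ge\int_{\mathbb R}u^\gamma_{0,i}(z)\,\theta e^{\theta z}dz=\int_{\mathbb R}f(z)\,\theta e^{\theta z}dz\ge-\frac1\theta.\tag{8}
$$

**Step 2: Decomposition around a fixed baseline.** Telescope $u^\gamma_{t,i}(Z_{t,i})$ up to $S_i$, expanding each increment with (4) and (7). For all $\gamma$ simultaneously,

$$
\frac1m\sum_{i\in A}u^\gamma_{S_i,i}(Z_{S_i,i})=\frac1m\sum_{i\in A}\mathbb Eu^\gamma_{0,i}(Z_{0,i})+N(\gamma)+D(\gamma)+E(\gamma).\tag{9}
$$

The noise term and the baseline mismatch are

$$
\begin{aligned}
N(\gamma)&=\frac1m\sum_{i\in A}\Big[u^\gamma_{0,i}(Z_{0,i})-\mathbb Eu^\gamma_{0,i}(Z_{0,i})+\sum_{t\le S_i}\Big(u'\xi_{t,i}+\tfrac12u''\big(\xi_{t,i}^2-\mathbb E_t\xi_{t,i}^2\big)\Big)\Big],\\
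D(\gamma)&=\frac1{mT}\sum_{i\in A}\sum_{t\le S_i}\big(\mathcal L^\nu_{t,i}-\mathcal L^\gamma_{t,i}\big)u^\gamma_{t,i}(Z_{t-1,i}).
\end{aligned}
$$

Here $u'$ and $u''$ are the derivatives of $u^\gamma_{t,i}$ at $Z_{t-1,i}$, and $\nu$ is the realised sequence of normalisers. The term $E(\gamma)$ collects the Taylor errors. Each is at most $C(|\xi_{t,i}|^3+|\xi_{t,i}|/T+T^{-2})$, so (4) gives $\mathbb E\sup_\gamma|E(\gamma)|\le Ch$.

To bound $N$, consider the conditional covariance matrix of the inclusion indicators. Its rows sum to zero and its off-diagonal entries are non-positive. As a quadratic form, it is thus at most twice its diagonal.

It follows that the terms $u'\xi$ contribute variance at most $C/m$ to $N(\gamma)$. So do the initial terms, which are independent and bounded. For each item, the terms in $u''$ form a martingale with variance at most $Ch^2$. Hence, for each fixed $\gamma$,

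$$
\mathbb E|N(\gamma)|\le C(m^{-1/2}+h).\tag{10}
$$

**Step 3: Reducing the mismatch to block averages.** Fix an integer $J\le T$. Split the rounds into consecutive blocks $I_1,\dots,I_J$ of length at most $2T/J$. Let $\mathcal G=\{k/J:k\in\mathbb Z,\ |k|\le J^2\}$. Define a vector $V(\gamma)$ with coordinates

$$
V(\gamma)_{i,j,z,\phi}=\frac1T\sum_{t\in I_j}\phi(\gamma_t-X_{t-1,i}-z),\qquad i\in A,\ \ j\le J,\ \ z\in\mathcal G,\ \ \phi\in\{\bar\alpha,\bar b\}.
$$

By (4), the stopped process $\tilde Z_{t,i}=Z_{\min\{t,S_i\},i}$ satisfies

$$
\mathbb E|\tilde Z_{t,i}|\le C,\qquad\mathbb E|\tilde Z_{t,i}-\tilde Z_{s,i}|\le C\sqrt{|t-s|/T}.
$$

Let $z_{ij}\in\mathcal G$ be nearest to its value at the start of block $j$. That value lies outside $[-J,J]$ with probability at most $C/J$. Thus, for $t\in I_j$,

$$
\mathbb E\min\{1,|\tilde Z_{t-1,i}-z_{ij}|\}\le CJ^{-1/2}.
$$

Each summand of $D(\gamma)$ is bounded by $C$ and is $C$-Lipschitz in $Z_{t-1,i}$. Within block $j$, replace $Z_{t-1,i}$ by $z_{ij}$, and replace $u^\gamma_{t,i}$ by the function at the start of the block. A summand changes by at most $C\min\{1,|\tilde Z_{t-1,i}-z_{ij}|\}+C/J$.

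For each item, at most one block is cut short by $S_i$, and it contributes at most $C/(mJ)$. After the replacements, each complete block contributes at most

$$
\frac Cm\max_{z,\phi}\big|V(\nu)_{i,j,z,\phi}-V(\gamma)_{i,j,z,\phi}\big|.
$$

Apply Cauchy–Schwarz over $(i,j)$. There is a random variable $Q$, the same for all $\gamma$, such that

$$
|D(\gamma)|\le C\sqrt{J/m}\;\|V(\nu)-V(\gamma)\|_2+Q,\qquad\mathbb EQ\le CJ^{-1/2}.\tag{11}
$$

**Step 4: A bounded number of fixed baselines suffices.** For a standard Gaussian vector $G$, we have $\langle G,V(\gamma)\rangle=T^{-1}\sum_tF_t(\gamma_t)$, where

$$
F_t(v)=\sum_{i,z,\phi}G_{i,j,z,\phi}\,\phi(v-X_{t-1,i}-z)\qquad\text{for }t\in I_j.
$$

Each $F_t$ is smooth and compactly supported, so $\sup F_t^2\le\int(F_t^2+F_t'^2)$. The expectation of this integral is

$$
m|\mathcal G|\sum_\phi\int(\phi^2+\phi'^2)\le CmJ^2 .
$$

Therefore $\mathbb E\sup_\gamma\langle G,V(\gamma)\rangle\le CJ\sqrt m$.

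By Sudakov's inequality, a family of vectors $V(\gamma)$ with pairwise distances at least $\sqrt m/J$ has at most $e^{CJ^4}$ members. Take a maximal family, and let $\Gamma$ contain one sequence for each member. The set $\Gamma$ is deterministic, and the bound on its size involves none of $m$, $d$ and $T$.

By maximality, for every realised $\nu$ there is $\hat\gamma\in\Gamma$ with $\|V(\nu)-V(\hat\gamma)\|_2\le\sqrt m/J$. Then (11) gives $\mathbb E|D(\hat\gamma)|\le CJ^{-1/2}$.

**Step 5: Substituting the nearest fixed baseline.** Evaluate (9) at $\hat\gamma$. As $u\le0$, its left side is at most $m^{-1}\sum_{i\in A}f(Z_{T,i})\mathbf 1\{S_i=T\}$. The first term on the right is a deterministic function of $\gamma$, and is at least $-1/\theta$ by (8). Bounding $|N(\hat\gamma)|$ by $\sum_{\gamma\in\Gamma}|N(\gamma)|$ and using (10), we get

$$
\frac1m\sum_{i\in A}\mathbb E\big[f(Z_{T,i})\mathbf 1\{S_i=T\}\big]\ge-\frac1\theta-CJ^{-1/2}-Ce^{CJ^4}(m^{-1/2}+h).
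$$

Choose $J$ large, and then $n_0\ge J$ large. ∎

### 3.3 No policy improves on the constant

The lower bound uses a change of measure in the style of [2, 6]. We let the reward gap vary over time, in response to the policy's *expected* exploration. That quantity is deterministic, so the adversary remains oblivious.

**Theorem 3 (Lower bound).** *Let $0<\delta\le1/4$ and $\kappa=(d-2m)/m$. If $m\ge\delta^{-4}$, $\kappa\ge\delta^{-2}$ and $T\ge\kappa\delta^{-3}$, then*

$$
R^\star\ge(1-4\delta)\sqrt{m(d-2m)T/2}.
$$

*Proof.* Fix a policy. We describe rewards on the scale $2r-1$, which doubles regret.

**Step 1: The reward table.** Let $m$ safe items always pay $0$. Give each of the other $d-m$ items an independent label $\omega_i\in\{-1,1\}$, with $\mathbb P(\omega_i=1)=m/(d-m)$. Given the labels, such an item pays independent signs with mean $\omega_i\mu_t$. The numbers $\mu_t\in[0,1)$ are deterministic and are specified in Step 3.

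Averaging over the labelled items, define the two error rates

$$
q_t=\frac1{d-m}\sum_i\mathbb P(i\notin A_t\mid\omega_i=1),\qquad
v_t=\frac1{d-m}\sum_i\mathbb P(i\in A_t\mid\omega_i=-1).
$$

They depend only on the policy and on $\mu_1,\dots,\mu_{t-1}$. The policy's expected reward in round $t$ is $m\mu_t(1-q_t-\kappa v_t)$.

The number of positive labels has mean $m$ and variance at most $m$. Consider the comparator that takes up to $m$ positive items and fills any remaining places with safe ones. It earns at least $\mu_t(m-\sqrt m)$ in expectation. The policy's worst-case regret $R$ therefore satisfies

$$
2R\ge m\sum_t\mu_t\big(q_t+\kappa v_t-m^{-1/2}\big).\tag{12}
$$

**Step 2: Change of measure.** The relative entropy between signs with means $-\mu$ and $\mu$ is

$$
k(\mu)=\mu\ln\frac{1+\mu}{1-\mu}\le\frac{2\mu^2}{1-\mu^2}.
$$

Put $K_t=\sum_{s\le t}v_sk(\mu_s)$ and $w_t=e^{-K_t/2}$.

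For each labelled item $i$, consider the joint law of the other labels, the first $t-1$ rounds and $A_t$. By the chain rule, the relative entropy of this law under $\omega_i=-1$ with respect to that under $\omega_i=1$ is $\sum_{s<t}\mathbb P(i\in A_s\mid\omega_i=-1)\,k(\mu_s)$. Its average over $i$ is $K_{t-1}$. Data processing and joint convexity give

$$
\mathrm{KL}\big(\mathrm{Ber}(v_t)\,\|\,\mathrm{Ber}(1-q_t)\big)\le K_{t-1}.
$$

By Jensen's inequality, $e^{-\mathrm{KL}(P\|P')/2}\le\sum_z\sqrt{P(z)P'(z)}$. Hence

$$
w_{t-1}^2\le(\sqrt{q_t}+\sqrt{v_t})^2\le(1+\delta)(q_t+v_t/\delta).
$$

Since $1/\delta\le\delta\kappa$, it follows that

$$
q_t+\kappa v_t\ge(1-\delta)\big(w_{t-1}^2+\kappa v_t\big).\tag{13}
$$

**Step 3: Choosing the gaps.** Let $U_t=w_t\sqrt{2\kappa(T-t)}$, which decreases from $U_0=\sqrt{2\kappa T}$ to $0$. Call round $t$ *active* if $U_{t-1}>\delta U_0$. Define recursively

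$$
\mu_t=\frac1{w_{t-1}}\sqrt{\frac{\kappa}{2(T-t)}}\ \text{ in active rounds},\qquad\mu_t=0\ \text{ otherwise}.
$$

In an active round, $T-t+1>\delta^2T\ge2$. So $\mu_t$ is well defined, and

$$
\mu_t=\frac{\kappa}{U_{t-1}}\sqrt{\frac{T-t+1}{T-t}}\le\frac1\delta\sqrt{\frac\kappa T}\le\sqrt\delta .
$$

Consequently, $w_{t-1}-w_t\le w_{t-1}v_t\mu_t^2/(1-\delta)$, and

$$
U_{t-1}-U_t\le w_{t-1}\sqrt{\frac{\kappa}{2(T-t)}}+(w_{t-1}-w_t)\sqrt{2\kappa(T-t)}\le\frac{\mu_t(w_{t-1}^2+\kappa v_t)}{1-\delta}.
$$

Over the active rounds, $U$ falls by at least $(1-\delta)U_0$. Also, $\sum_t\mu_t\le\sqrt{\kappa T}/\delta$. Substituting into (12) and (13) gives

$$
2R\ge m\Big[(1-\delta)^3\sqrt{2\kappa T}-\frac{\sqrt{\kappa T}}{\delta\sqrt m}\Big]\ge(1-4\delta)\,m\sqrt{2\kappa T}.\qquad∎
$$

Theorems 1 and 3 together give the main result.

**Corollary 4 (Exact minimax constant).** *Along any sequence with $m\to\infty$, $d/m\to\infty$ and $mT/d\to\infty$,*

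$$
\frac{R^\star}{\sqrt{mdT}}\longrightarrow\frac1{\sqrt2}.
$$

### 3.4 A practical note on reusing data for the baseline

In off-policy evaluation, the dependence between an estimated baseline and the data can be removed by cross-fitting [8, 9]. BCL needs no such split. Proposition 2 applies although $\nu_t$ is computed from the very scores it normalises, and its proof does not require $\nu_t$ to concentrate. Each round involves one scalar root-finding problem and $O(d)$ further operations. The horizon must be known.

### 3.5 Discussion & Practical Takeaway

The constant balances two costs per displayed item. Optimism costs $\theta/2$, and the initial perturbation costs $1/\theta$. The variance term that usually restricts the learning rate is cancelled by the additive correction. Proposition 2 shows that this cancellation adds no downward bias to leading order, on average over the comparator's items.

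The scope of the result is limited in three ways. First, the upper bound relies on obliviousness, and we make no claim for adversaries that react to realised actions. Second, our threshold $n_0$ is very large, so the theorem does not predict gains at moderate problem sizes. Third, both bounds average over many displayed items. They do not determine the constant for bounded $m$, including $m=1$, and they do not match when $m/d$ stays bounded away from zero.

## 4 Conclusions & Outlook

For long lists from much larger catalogues, the minimax semi-bandit regret against oblivious adversaries is asymptotic to $\sqrt{mdT/2}$. The upper bound treats normalisation as a fixed additive baseline, a view with a parallel in offline estimation. The lower bound adjusts the reward gap so that exploration costs the policy as much as it saves.

Natural next questions are the constant for bounded $m$, the constant at a fixed density $m/d$, and rankings whose positions receive unequal attention.
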